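# HORIZON-FREE SAMPLER BIAS IN BOOTSTRAPPED DIFFUSION FOR OFF-POLICY EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model of a policy's discounted future is usually trained on its own predictions. Those predictions come from a sampler with finitely many steps, so they are biased even if every regression is solved exactly. We ask how many steps $K$ the DDPM sampler needs as the number $H=1/(1-\gamma^m)$ of bootstrapped blocks grows. The answer depends on what is bootstrapped. If the teacher supplies clean samples, as in Bellman Recursion Diffusion, the error is $\Omega(\min\{1,H/K\})$ on a one-state MDP, however the steps are spaced. If the teacher supplies an intermediate iterate and its noise prediction, we prove that the total variation error in dimension $d$ is $\widetilde O(d^2/K)$, **with no dependence on the horizon**. The bound holds for arbitrary dynamics under a first-moment condition. We also prove a matching $\Omega(d^2/K)$ lower bound. Relative to the $\widetilde O(d/K)$ rate known for exact scores, bootstrapping over an arbitrarily long horizon therefore costs one factor of the dimension, up to logarithms.

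## 1 INTRODUCTION

Off-policy evaluation (OPE) can be carried out by sampling from a generative model of the evaluation policy's discounted occupancy and averaging rewards. Such models are trained by bootstrapping, with the previous model acting as a teacher (Janner et al., 2020; Schramm & Boularias, 2024; Farebrother et al., 2025). Bellman Recursion Diffusion (BRD; Anonymous, 2027) simulates $m$ transitions of a frozen dynamics model before calling the teacher. Its analysis multiplies the error of one sweep by $H=1/(1-\gamma^m)$.

One attraction of these models is that a sample takes a fixed number of denoiser calls, 32 in BRD, whatever the horizon. But the same sampler produces the training targets. Its discretization error is part of the error of each sweep, and neither more data nor a larger network removes it from a denoising score matching fit. Combining the existing analysis with the $\widetilde O(d/K)$ guarantee for DDPM (Li & Yan, 2024) suggests that $K$ must grow linearly in $H$.

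There are two ways to consult the teacher. BRD shows that the target score is an average of branch scores under posterior weights, which involve densities that a score network does not expose. It therefore draws a clean sample from the teacher and noises it again. The TD² objective of Farebrother et al. (2025) instead stops the teacher's sampler partway and regresses on the teacher's prediction there. With an exact sampler, both implement the same Bellman update and differ only in gradient variance. With $K$ steps, the first has the wrong target law and the second has the wrong posterior weights.

This paper asks whether these two errors accumulate. Our contributions are:

- **Clean targets need $K\gtrsim H$.** With exact denoisers, clean-target bootstrapping has error $\Omega(\min\{1,H/K\})$ on an MDP with one state and two actions (Proposition 3.1).
- **Denoiser targets are horizon-free.** Their sampler bias is $\widetilde O(d^2/K)$ for every MDP, discount, and block depth. Only the regression error is multiplied by $H$ (Theorem 3.3).
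- **The rate is tight.** An MDP that reveals a random codeword one bit at a time forces bias $\Omega(d^2/K)$ (Theorem 3.4).

## 2 PRELIMINARIES

**Block Bellman targets.** A root $x$ is a state-action pair in a standard Borel space. The frozen model and the evaluation policy define a kernel $T$ on roots, and $d_0$ is the initial root law. The generator outputs a vector $\xi\in\mathbb R^d$, which is a transition or a fixed measurable feature of one. Let $F^\star(x)$ be the discounted law of $\xi$ from $x$, and let $G(x)$ be its normalized restriction to the first $m$ transitions. With $\kappa=\gamma^m$ and $H=1/(1-\kappa)$:

$$F^\star(x)=(1-\kappa)\,G(x)+\kappa\int F^\star(x')\,T^m(dx'|x).\tag{1}$$

We write $M_1=\mathbb E|\xi|$ for $x\sim d_0$ and $\xi\sim F^\star(x)$.

**The sampler.** Fix $K\ge2$ and noise levels with $\sigma_{k+1}^2=(1-\eta)\sigma_k^2$. Put $L=\eta K$, which is at most $\log(\sigma_0^2/\sigma_K^2)$, and assume $L\ge1$. The letter $g$, with or without decoration, denotes a standard Gaussian vector. Given noise predictors $e_k(x,\cdot)$, the sampler runs:

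$$y_0=\sigma_0g,\qquad y_{k+1}=y_k-\eta\sigma_k\,e_k(x,y_k)+\sqrt\eta\,\sigma_{k+1}\,g_k.\tag{2}$$

Up to rescaling, this is DDPM with the posterior variance (Ho et al., 2020). The law of $y_k$ should approximate $p_k^\star(x):=F^\star(x)*\mathcal N(0,\sigma_k^2I)$.

**Notation.** We write $\mu[f]=\int f\,d\mu$. For a signed measure of mass zero, $\|\rho\|=\sup_{0\le\varphi\le1}\rho[\varphi]$ is its total variation. The constants $c,C$ and those in $\lesssim$ are universal unless stated otherwise.

## 3 SAMPLER BIAS UNDER BOOTSTRAPPING

We treat clean targets (Section 3.1), define denoiser targets (Section 3.2), and bound their bias from both sides (Section 3.3).

### 3.1 Clean Targets

At sweep $\ell$, clean-target bootstrapping fits a denoiser to the right side of (1) with $F_{\ell-1}$ in place of $F^\star$. The output law of its sampler is $F_\ell$. To isolate discretization, we grant the method an exact denoiser, the exact law of $y_0$, and an exact posterior draw of $\xi$ given $y_K$. We also allow the step size $\eta$ in (2) to vary with $k$.

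**Proposition 3.1** (Clean targets amplify sampler bias). *Consider one state, actions $\pm1$, a policy that plays $+1$ with probability $3/4$, and $\xi$ equal to the action. Let $\gamma\ge5/6$, $m\ge1$, and $F_0=F^\star$. For all levels $\sigma_0>\dots>\sigma_K$ with $\sigma_0\ge2$ and $\sigma_K\le1$:*

$$\liminf_{Q\to\infty}\ \mathbb E_{x\sim d_0}\|F_Q(x)-F^\star(x)\|\ \ge\ c\min\{1,H/K\}.$$

Since $H\ge1/(m(1-\gamma))$, small error requires $mK\gtrsim1/(1-\gamma)$. With clean targets, block depth and sampler length cannot both stay bounded as the horizon grows.

### 3.2 Denoiser Targets

Let $A=\sqrt d+3\sqrt{\log K}$, and let $\operatorname{clip}$ be the projection onto the ball of radius $A$. All predictors are measurable and take values in this ball. The initial predictor $e^0$ is otherwise arbitrary. Write $p_k^\ell(x)$ for the law of $y_k$ under $e^\ell$.

At sweep $\ell$, root $x$, and level $k$, draw the regression pair:

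$$(Y_k,U_k)=\begin{cases}\big(\xi+\sigma_kg,\ \operatorname{clip}g\big),\quad \xi\sim G(x), & \text{with probability }1-\kappa,\\[2pt] \big(y,\ e_k^{\ell-1}(x',y)\big),\quad x'\sim T^m(\cdot|x),\ y\sim p_k^{\ell-1}(x'), & \text{with probability }\kappa.\end{cases}\tag{3}$$

Then fit $e_k^\ell(x,Y_k)$ to $U_k$ by least squares. Apart from the block prefix and the clipping, this is TD²-DD (Farebrother et al., 2025) run with the discrete sampler. The regression function $\bar e_k^\ell(x,y)=\mathbb E[U_k|Y_k=y]$ is BRD's posterior-weighted average, with the weights determined by the biased laws $p_k^{\ell-1}$.

**Accumulating over blocks.** Let $X_0\sim d_0$ and $X_{q+1}\sim T^m(\cdot|X_q)$. For a run of $Q$ sweeps and any quantity $f^\ell(x)$, define:

$$\mathcal S(f):=\sum_{q=0}^{Q-1}\kappa^q\,\mathbb E\,f^{Q-q}(X_q),\qquad\text{so that }\mathcal S(1)\le H.$$

Suppressing $(\ell,x)$, we measure the regression error by:

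$$\Delta_k^2:=\mathbb E|e_k(Y_k)-\bar e_k(Y_k)|^2,\qquad \varepsilon^2:=\eta\sum_{k<K}\Delta_k^2,\qquad \varepsilon_{\rm fit}^2:=\mathcal S(\varepsilon^2)/H.$$

Thus $\varepsilon_{\rm fit}^2$ is the excess regression loss, with roots weighted as in BRD's audit distribution. It is zero under exact regression.

**A budget for the target variance.** Let $\rho_k:=\operatorname{Law}(Y_k)-p_k$ be the Bellman residual at level $k$. Let $V_k:=\mathbb E|U_k-\bar e_k(Y_k)|^2$ be the conditional variance of the target.

**Lemma 3.2** (Variance budget). *For every $k<K$:*

$$\mathcal S(V_k)\le A^2\big(1+\mathcal S(\|\rho_k\|)\big)+2A\,\mathcal S(\Delta_k).$$

This lemma explains the difference between the two methods. A step of (2) errs because it replaces a random target by its conditional mean, and the error is proportional to the conditional variance. A clean target carries all the uncertainty about $\xi$, and does so again at every block. A denoiser target varies only by what one block reveals about $\xi$, and these increments have a bounded sum.

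### 3.3 Theoretical Guarantees

**Theorem 3.3** (Horizon-free sampler bias). *For every MDP, discount, block depth, and number of sweeps $Q$, denoiser targets satisfy:*

$$\mathbb E_{x\sim d_0}\|p_K^Q(x)-p_K^\star(x)\|\ \le\ \kappa^Q+C\Big[\underbrace{\frac{M_1}{\sigma_0}}_{\text{(a) initialization}}+\underbrace{\frac{A^4L^2\log K}{K}}_{\text{(b) discretization}}+\underbrace{H\big(\varepsilon_{\rm fit}+A^2L\,\varepsilon_{\rm fit}^2\big)}_{\text{(c) regression}}\Big].\tag{4}$$

No smoothness is assumed of the dynamics or the predictors, and the occupancy may be singular. The terminal noise $\sigma_K$ also enters only once, although the sampler is used in every sweep.

**Value estimation.** Suppose the reward is a function $r(\xi)$ that is bounded by $R_{\max}$ and $L_r$-Lipschitz. The mean of $r(y_K)$ then differs from the frozen model's normalized value $(1-\gamma)J$ by at most $2R_{\max}$ times (4), plus $L_r\sigma_K\sqrt d$. Under exact regression and for large $Q$, normalized value error $O((R_{\max}+L_r)\alpha)$ is reached with:

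$$K=\frac{d^2}{\alpha}\operatorname{polylog}(d,M_1,1/\alpha).$$

This holds at every discount, already for $m=1$.

The second factor of $d$ in term (b) cannot be removed.

**Theorem 3.4** (The rate $d^2/K$ is tight). *For every sufficiently large $d$ there is an MDP with outputs in $\mathbb R^d$, $\gamma=1-d^{-2}$, and $M_1\le\sqrt d$ with the following property. Let $m=1$, $d^C\le K\le e^d$, $\sigma_0=K^2$, and $\sigma_K=1/2$. Under exact regression, from any initial predictor:*

$$\liminf_{Q\to\infty}\ \mathbb E_{x\sim d_0}\|p_K^Q(x)-p_K^\star(x)\|\ \ge\ c\,d^2\eta\ \ge\ c\,d^2/K.$$

In this MDP the state holds a list of exponentially many codewords, and each transition discards half of them. A fixed list is difficult for the sampler only near the noise level at which its codewords become distinguishable. As the list shrinks, that level moves through a whole range of noise scales. The bootstrapped model inherits the error made at each of them.

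## 4 CONCLUSION

Clean targets and denoiser targets define the same Bellman update for an exact sampler, but their biases at $K$ steps scale differently. For clean targets, DDPM needs a number of steps proportional to the number of bootstrapped blocks. For denoiser targets, its worst-case bias over all horizons is $d^2/K$ up to logarithms. Block depth is then needed only for the regression term and the convergence rate in (4).

# Supplementary Materials

## A Limitations and Scope

**Samplers.** All results concern DDPM. Theorem 3.3 uses the noise injected by (2) and does not cover deterministic flow samplers. The lower bounds do not apply to high-accuracy samplers such as that of Chen et al. (2026), which would act by shrinking the error of each sweep.

**Other errors.** Regression error is still multiplied by $H$, and we do not bound it in terms of data. The target is the frozen model's occupancy, so model bias is unaffected.

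**Experimental scope.** We report no experiments. BRD's one-step arm uses $K=32$ and $H=100$, and its distance to the frozen model plateaus. Proposition 3.1 offers a possible cause, which we have not tested.

## B Related Work

**Generative models of future states.** Farebrother et al. (2025) introduced the target (3) at depth one. They prove convergence under exact regression and exact integration, and they compare the gradient variances of their flow-matching objectives. Schramm & Boularias (2024) also regress on the teacher's prediction, but at a re-noised final sample, a variant we do not analyze. BRD's reverse-path certificate includes discretization inside a residual that is then multiplied by $H$. We know of no earlier bound on sampler bias that is uniform in the horizon.

**Recursive training.** With a single root, clean-target bootstrapping is recursive training with a fraction $1-\kappa$ of fresh data. Khelifa et al. (2026a;b) analyze how score, truncation, and sampler errors accumulate in that setting. Proposition 3.1 is a lower bound of the same kind, included as the baseline for Theorem 3.3.

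**Techniques.** Summing conditional variances along a trajectory is a standard way to save horizon factors in sample complexity (Azar et al., 2013). Here it controls a bias, for predictors that only approximately form a martingale. We also use the weak-error decomposition of Talay & Tubaro (1990), and Duhamel estimates of the type used for Euler schemes with measurable drift (Bencheikh & Jourdain, 2022). Critical noise levels of random point sets appear in Biroli et al. (2024) and in the query lower bound of Xun & Price (2026).

## C Detailed Theoretical Guarantees

**Organization.** Appendix C.1 proves Proposition 3.1. Appendices C.2–C.4 prove Lemma 3.2 and Theorem 3.3. Appendices C.5 and C.6 prove Theorem 3.4.

### C.1 The lower bound for clean targets

Identify a law on $\{\pm1\}$ with its mean $z$, and let $z+b(z)$ be the mean of the sampler's output.

*Step 1 (one sampler step).* Put $t_k=\sigma_k^{-2}$, $h_k=t_{k+1}-t_k$, and $Z_k=\operatorname{artanh}z+t_ky_k$. The posterior mean of $\xi$ is $\tanh Z_k$, and (2) becomes $Z_{k+1}=Z_k+h_k\tanh Z_k+\sqrt{h_k}\,g_k$. Since $\mathbb E\tanh Z_0=z$:

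$$b(z)=\sum_k\mathbb E\,\psi_{h_k}(Z_k),\qquad \psi_h(u):=\mathbb E\tanh(u+h\tanh u+\sqrt h\,g)-\tanh u.$$

The function $\psi_h$ is odd. For $u>0$ and $\mu=\tanh u$, a Gaussian change of measure gives:

$$\psi_h(u)=\frac{e^{-h\mu^2/2}}{\cosh u}\int_0^\infty\sinh s\left[\frac{e^{\mu s}}{\cosh(u+s)}-\frac{e^{-\mu s}}{\cosh(u-s)}\right]\mathcal N(ds;0,h).$$

The bracket is positive, as one sees by integrating $\tanh(u+s)+\tanh(u-s)<2\tanh u$ in $s$. Taylor expansion gives $\psi_h(u)/h^2\to\mu(1-\mu^2)^2$ as $h\to0$, and $\psi_h(u)\to1-\mu$ as $h\to\infty$. Both limits are locally uniform in $u>0$. Hence $\psi_h(u)\ge c\min(h,1)^2$ on $[1/16,64]$.

*Step 2 (summing the steps).* Let $0\le z<1$, and let $q_k$ be the density of $Z_k$. Then $q_k(u)\ge q_k(-u)$ for $u>0$. This holds at $k=0$, where $q_0(u)\propto\cosh(u)\,e^{-(u-\operatorname{artanh}z)^2/2t_0}$. It is preserved because the transition kernel commutes with reflection and, started from $u>0$, gives each $u'>0$ more density than $-u'$.

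Every term of $b(z)$ is therefore nonnegative, and $\mathbb E\tanh Z_k\ge z$. If $z\in[1/4,7/8]$ and $t_k<1$, then $\mathbb E|Z_k|\le4$. It follows that $q_k(u)-q_k(-u)$ has mass at least $1/4-1/16-1/16$ on $[1/16,64]$. As $\sum_{t_k<1}\min(h_k,1)\ge3/4$, Cauchy–Schwarz gives $b(z)\ge\alpha:=c/K$. In particular, $b(z)\ge\alpha(7/8-z)$ on $[1/4,1]$.

*Step 3 (summing the sweeps).* Let $D_\ell$ be the policy average of the mean of $F_\ell$, minus $1/2$, so that $D_0=0$. At action $a$ the target has mean $1/2+\kappa D_{\ell-1}+(1-\gamma)(a-1/2)$. This is at least $1/4$ when $D_{\ell-1}\ge0$. By induction:

$$D_\ell\ge\kappa(1-\alpha)D_{\ell-1}+3\alpha/8.$$

Thus $\liminf D_\ell\ge\frac38\alpha H/(1+\alpha H)$. The average total variation error is at least $D_\ell/2$. □

### C.2 Telescoping and the variance budget

If $f^\ell=(1-\kappa)a+\kappa T^mv^{\ell-1}-v^\ell$, then consecutive terms of $\mathcal S(f)$ cancel:

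$$\mathcal S(f)=(1-\kappa)\sum_{q<Q}\kappa^q\,\mathbb E\,a(X_q)+\kappa^Q\,\mathbb E\,v^0(X_Q)-\mathbb E\,v^Q(X_0).\tag{5}$$

The residual $\rho_k$ has this form, with $v^\ell=p_k^\ell$ and $a=G*\mathcal N(0,\sigma_k^2I)$. Write $\mathcal S_x$ for $\mathcal S$ started at $X_0=x$. Comparing (5) with (1) gives:

$$\big\|p_k^\star(x)-p_k^Q(x)-\mathcal S_x(\rho_k)\big\|\le\kappa^Q.\tag{6}$$

*Proof of Lemma 3.2.* Decompose:

$$V_k=\big(\mathbb E|U_k|^2-p_k[|e_k|^2]\big)-\rho_k[|e_k|^2]+\mathbb E\big[|e_k(Y_k)|^2-|\bar e_k(Y_k)|^2\big].$$

The first term has the form required by (5), with $a=\mathbb E|\operatorname{clip}g|^2$ and $v^\ell=p_k^\ell[|e_k^\ell|^2]$. Both lie in $[0,A^2]$, so this term accumulates to at most $A^2$. The other two are at most $A^2\|\rho_k\|$ and $2A\Delta_k$. □

### C.3 Smoothing by the remaining steps

Fix a root, a predictor, a level $n\le K$, and a measurable $\varphi:\mathbb R^d\to[0,1]$. For the chain (2), define:

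$$u_k(y)=\mathbb E[\varphi(y_n)\,|\,y_k=y],\qquad w_k=u_{k+1}*\mathcal N(0,\eta\sigma_{k+1}^2I).$$

Then $u_k(y)=w_k(y-\eta\sigma_ke_k(y))$. Let $\|\nabla^jw\|_\infty$ denote the supremum of the operator norm of the $j$th derivative.

**Lemma C.1** (Derivative bounds). *There is $c_0>0$ such that the following holds when $\eta A^2\le c_0$. Put $J=\lfloor c_0/(\eta A^2)\rfloor$, $N_k=\min(n-k,J)$, and $s_k=\sqrt\eta\,\sigma_k$. For $k<n$ and $j\in\{2,3\}$:*

$$s_k\|\nabla w_k\|_\infty\lesssim N_k^{-1/2},\qquad s_k^j\|\nabla^jw_k\|_\infty\lesssim b_k:=\frac1{N_k}+\frac{\log2J}{\sqrt{N_kJ}}.$$

*Moreover, $b_k\lesssim1$, $\sum_kb_k\lesssim A^2L\log K$, and $\sum_k1/N_k\lesssim A^2L$.*

*Proof.* Write $u_i=w_i+f_i$, so that $\|f_i\|_\infty\le\sqrt{c_0/J}\,s_i\|\nabla w_i\|_\infty$. Fix $k$ and put $N=N_k$. Let $P_i$ be convolution with the noise injected in steps $k,\dots,k+i-1$. For $i\le J$ and $c_0\le1/2$, its variance is at least $is_k^2/2$. Differentiating the Gaussian kernel gives, for $j\le3$ and a dimension-free constant $C_1$:

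$$s_k^j\|\nabla^jP_if\|_\infty\le C_1i^{-j/2}\|f\|_\infty.$$

Repeated substitution yields:

$$w_k=P_Nu_{k+N}+\sum_{i=1}^{N-1}P_if_{k+i}.$$

Assume by backward induction that $s_l\|\nabla w_l\|_\infty\le2C_1N_l^{-1/2}$ for $k<l<n$. Since $N_{k+i}\ge N-i$:

$$s_k^j\|\nabla^jw_k\|_\infty\le C_1N^{-j/2}+2C_1^2\sqrt{c_0/J}\,\sum_{i=1}^{N-1}i^{-j/2}(N-i)^{-1/2}.$$

For $j=1$ the sum is at most $4$, which closes the induction if $8C_1\sqrt{c_0}\le1$. For $j=2,3$ it is $O(N^{-1/2}\log2N)$. The last three claims follow by summation, using $J\le K$, $K/J\lesssim A^2L$, and $\log K\le A^2$. □

### C.4 The horizon-free bound

*Proof of Theorem 3.3.* Let $\delta=\eta A^4L\log K$, which is term (b). We may assume that $\delta$ is below a small constant, since (4) is otherwise trivial. Lemma C.1 then applies. Put $r=\max_{k\le K}\mathcal S(\|\rho_k\|)$, which is at most $H$. By (6), it suffices to bound $r$.

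*Step 1 (an exact identity).* Fix $(\ell,x)$, $n$, and $\varphi$, and define $u_k,w_k$ from $e^\ell(x,\cdot)$. Let $U_k^\circ$ be the target in (3) without clipping. Then $Y_k-\eta\sigma_kU_k^\circ+\sqrt\eta\,\sigma_{k+1}g$ has the law of $Y_{k+1}$. On the tail branch this is the teacher's own step. On the prefix branch it follows from $(1-\eta)^2\sigma_k^2+\eta\sigma_{k+1}^2=\sigma_{k+1}^2$. Summing the increments of $\mathbb E\,u_k(Y_k)$ gives:

$$\rho_n[\varphi]=\rho_0[u_0]+\sum_{k<n}\mathbb E\big[w_k(Y_k-\eta\sigma_kU_k^\circ)-w_k(Y_k-\eta\sigma_ke_k(Y_k))\big].\tag{7}$$

We pass from $U_k^\circ$ to $U_k$, then to $\bar e_k(Y_k)$, and then to $e_k(Y_k)$. Every bound below is uniform in $\varphi$, so we may take the supremum over $\varphi$ before applying $\mathcal S$.

*Step 2 (initialization and clipping).* All samplers start from the same law, so only the prefix contributes to $\rho_0$. Hence $\|\rho_0\|\le(1-\kappa)\,\mathbb E_{G(x)}|\xi|/\sigma_0$, which accumulates to at most $M_1/\sigma_0$. Clipping also affects only the prefix. Gaussian concentration gives $\mathbb E|g-\operatorname{clip}g|\le K^{-4}$, so the clipping terms accumulate to $O(K^{-3})$.

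*Step 3 (replacing the target by its mean).* Condition on $Y_k$ and expand $w_k$ around $Y_k-\eta\sigma_k\bar e_k(Y_k)$. The linear term has mean zero, so passing from $U_k$ to $\bar e_k$ costs $O(\eta b_kV_k)$. By Lemma 3.2, Lemma C.1, and Cauchy–Schwarz:

$$\sum_k\eta b_k\,\mathcal S(V_k)\lesssim\delta(1+r)+A\Big(\eta\sum_kb_k^2\Big)^{1/2}\mathcal S(\varepsilon)\lesssim\delta(1+r)+\sqrt\delta\,\mathcal S(\varepsilon).$$

*Step 4 (regression error).* Let $v_k(y)=\operatorname{Var}(u_{k+1}(y_{k+1})\,|\,y_k=y)$. Since $u_k(y_k)$ is a martingale in $[0,1]$, we have $\sum_kp_k[v_k]\le1$.

We also have $v_k\lesssim1/N_k$. This is trivial for $k=n-1$. Otherwise, write $u_{k+1}=w_{k+1}+f_{k+1}$ and apply the Gaussian Poincaré inequality with Lemma C.1.

The Gaussian steps from $y$ with predictions $\bar e_k$ and $e_k$ have $\chi^2$-divergence:

$$\exp\Big(\tfrac{\eta}{1-\eta}|e_k-\bar e_k|^2\Big)-1\lesssim\eta|e_k-\bar e_k|^2.$$

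Their expectations of $u_{k+1}$ therefore differ by $O(\sqrt{\eta v_k(y)}\,|e_k-\bar e_k|)$. Summing over $k$, the cost is at most a constant times:

$$\varepsilon\Big(\sum_k\mathbb E\,v_k(Y_k)\Big)^{1/2}\lesssim\varepsilon+\varepsilon\Big(\sum_k\|\rho_k\|/N_k\Big)^{1/2}.$$

By Cauchy–Schwarz, this accumulates to $O\big(\mathcal S(\varepsilon)+(\mathcal S(\varepsilon^2)A^2Lr)^{1/2}\big)$.

*Step 5 (closing the loop).* We have $\mathcal S(\varepsilon)\le H\varepsilon_{\rm fit}$. Maximizing over $n$ gives:

$$r\lesssim M_1/\sigma_0+\delta(1+r)+H\varepsilon_{\rm fit}+\big(H\varepsilon_{\rm fit}^2A^2L\,r\big)^{1/2}.$$

For small $\delta$, both occurrences of $r$ on the right can be absorbed:

$$r\lesssim M_1/\sigma_0+\delta+H\big(\varepsilon_{\rm fit}+A^2L\varepsilon_{\rm fit}^2\big).\tag{8}$$

Together with (6), this proves (4). □

### C.5 The hard instance and its leading error term

**The MDP.** There is one action. A state holds a list of vectors in $\mathbb R^d$ and the latest observation. The initial list consists of $2^n$ independent standard Gaussians, where now $n=\lfloor d/2\rfloor$. Each transition draws a new observation, which is the output, from:

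$$\Lambda(x)=\tfrac12\operatorname{Unif}(\text{list of }x)+\tfrac12\mathcal N(0,I).$$

Independently, a fair coin decides whether the first or second half of the list is kept. A list with one entry stays fixed. Since $\Lambda(X_t)$ is a martingale, $F^\star=G=\Lambda$. Outputs are marginally standard Gaussian, so $M_1\le\sqrt d$ for each of the initial laws $\operatorname{Law}(X_t)$.

**A common probability space.** Run the chain and draw a fair bit $\chi$. Let $\xi$ be the last surviving entry if $\chi=1$, and a fresh Gaussian otherwise. Given $X_0,\dots,X_t$, it has law $\Lambda(X_t)$. At noise level $\sigma$, put $y=\xi+\sigma g$ and let $\mathcal G_t$ be generated by $X_0,\dots,X_t,y$. The vector

$$v=\frac{\sqrt{1+\sigma^2}}{\sigma}\Big(\xi-\frac{y}{1+\sigma^2}\Big)$$

is standard Gaussian and independent of $y$. Define:

$$\bar v_t=\mathbb E[v|\mathcal G_t],\qquad \omega_t=\mathbb E[\chi|\mathcal G_t],\qquad \Delta\bar v_t=\bar v_{t+1}-\bar v_t,$$

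$$C_t=\operatorname{Cov}(v|\mathcal G_t),\qquad D_t=\mathbb E\big[(\chi-\omega_t)(v-\bar v_t)(v-\bar v_t)^\top\big|\mathcal G_t\big],$$

$$I(\sigma)=\frac1{(1+\sigma^2)^2}\sum_{t\ge0}\gamma^t\,\mathbb E\Big[(1-\gamma)\operatorname{tr}(D_tC_t)+\gamma\,\Delta\bar v_t^\top D_t\Delta\bar v_t\Big].\tag{9}$$

**The test.** Let $\lambda(z,y)=\log\frac{\mathcal N(y;z,\sigma^2I)}{\mathcal N(y;0,(1+\sigma^2)I)}$. With $\mu=\frac d2\log(1+\sigma^{-2})$:

$$\lambda(\xi,y)=\mu-\frac{|g|^2}{2}+\frac{|y|^2}{2(1+\sigma^2)}.\tag{10}$$

At $\sigma=1/2$, let $\varphi(y)$ indicate that some entry $z$ of $X_0$ has $\lambda(z,y)>\frac d2\log3$. Then $\mathbb P(\varphi(y)\ne\chi)\le e^{-cd}$. For $\chi=1$, this follows from (10) and $\mu=\frac d2\log5$. For $\chi=0$, Markov's inequality for $e^\lambda$ and a union bound give $2^n3^{-d/2}$.

Below, $\mathsf P$ denotes a factor $d^{O(1)}$. Since $K\le e^d$, it absorbs $H$, $A$, $L$, and $\log K$.

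**Lemma C.2** (Leading term). *In the setting of Theorem 3.4, for all large $Q$:*

$$\mathbb E\big(p_K^\star(X_0)-p_K^Q(X_0)\big)[\varphi]=\frac{\eta^2}2\sum_{k<K}I(\sigma_k)+O\big(\mathsf PK^{-5/4}+\mathsf P\eta e^{-cd}\big).$$

*Proof.* Estimates that depend on $(\ell,x)$ are understood after applying $\mathcal S$, which is integration against a measure of mass at most $d^2$. Terms from the initial predictor accumulate to $O(\mathsf PQ\kappa^Q)$ and vanish as $Q\to\infty$.

*Step 1 (the iterates are accurate).* Apply (6) and (8) from each $\operatorname{Law}(X_t)$. This gives $\|p_k-p_k^\star\|\le\mathsf P/K$.

Let $e_k^\star$ be the exact noise predictor of $F^\star$. Under exact regression, the vector measure $e_k\rho_k$ has the form required by (5), with $v^\ell=e_k^\ell p_k^\ell$. The measure $e_k^\star p_k^\star$ satisfies the same recursion without residual or clipping. Hence $\int|e_kp_k-e_k^\star p_k^\star|\le\mathsf P/K$, and so $p_k^\star[|e_k-e_k^\star|]\le\mathsf P/K$. Interpolating with third moments:

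$$p_k^\star\big[|e_k-e_k^\star|^2\big]\le\mathsf PK^{-1/2}.\tag{11}$$

*Step 2 (Taylor expansion).* Use (6), and use (7) at the final level, conditionally on $X_0$. Initialization and clipping contribute $O(\mathsf PK^{-2})$. Define the matrix measure:

$$\Gamma_k(dy)=\mathbb E\big[U_kU_k^\top-e_k(Y_k)e_k(Y_k)^\top;\,Y_k\in dy\big].$$

Expanding around $Y_k$, the $k$th term of (7) becomes:

$$\tfrac12\eta^2\sigma_k^2\int\operatorname{tr}(\nabla^2w_k\,d\Gamma_k)+O(\eta^{3/2}A^3b_k).$$

Let $\Gamma_k^\star$ be the same measure built from $p^\star$, $e^\star$, and the unclipped prefix. By Step 1, $\int|\Gamma_k-\Gamma_k^\star|\le\mathsf PK^{-1/4}$. Since $\sum_k\eta b_k\le\mathsf P/K$, dropping the remainders and replacing $\Gamma_k$ by $\Gamma_k^\star$ costs $\mathsf PK^{-5/4}$.

*Step 3 (the test function).* Let $u_k^\star$ be the analogue of $u_k$ for the exact reverse chain. One exact reverse step is (2) with a posterior draw of $g$ in place of $e_k$. Put $h=\eta/(1-\eta)$, and let $V,V'$ be independent centered posterior draws of $g$.

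The exact step has $\chi^2$-divergence $\mathbb E\,e^{h\langle V,V'\rangle}-1$ from the step (2) with $e_k^\star$. The linear term vanishes and $hd\ll1$, so this averages to at most $\mathsf Ph^2$. The two steps have the same mean, so replacing $e_k^\star$ by $e_k$ adds exactly $h|e_k-e_k^\star|^2/2$ to the KL divergence. The chain rule, Pinsker's inequality, and (11) give $p_k^\star[(u_k-u_k^\star)^2]\le\mathsf PK^{-1/2}$.

We also have $\|w_k-u_k\|_\infty\lesssim\sqrt\eta A$. At root $X_t$, the functions $u_k^\star$ and $\omega_t$ are conditional expectations of $\varphi$ and $\chi$, respectively. Therefore:

$$\|w_k-\omega_t\|_{L^2(p_k^\star)}\le\mathsf P\big(K^{-1/4}+e^{-cd}\big).$$

*Step 4 (integration by parts).* Each term in the density of $\Gamma_k^\star$ is $p_k^\star$, or a component of its Bellman mixture, times a polynomial in the corresponding posterior moments of $g$. The operator $\sigma_k\partial_{y_i}$ preserves this form. Hence $\sigma_k^2\sum_{i,j}\partial_i\partial_j\Gamma^\star_{k,ij}=R\,p_k^\star$, where Jensen's inequality bounds $p_k^\star[R^2]$ by Gaussian moments of bounded order, and so by $\mathsf P$.

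Integrating by parts twice, we may replace $w_k$ by $\omega_t$ at total cost $K\eta^2\,\mathsf P(K^{-1/4}+e^{-cd})$.

*Step 5 (identifying the coefficient).* Differentiating the posterior twice gives $\sigma^2\nabla^2\omega_t=D_t/(1+\sigma^2)$. Since $G=F^\star$, the prefix has posterior probability exactly $1-\gamma$. Thus:

$$\frac{d\Gamma_k^\star}{dp_k^\star}=\frac{(1-\gamma)C_t+\gamma\,\mathbb E[\Delta\bar v_t\Delta\bar v_t^\top|\mathcal G_t]}{1+\sigma_k^2}.$$

Accumulating over $t$ gives (9). □

### C.6 The coefficient has order $d^2$

**Lemma C.3** (Size of the coefficient). *For all $\sigma$, $|I(\sigma)|\lesssim d^2/(1+\sigma^2)^2$. As $d\to\infty$, $I(\sigma)=o(d^2)$ uniformly on compact subsets of $[1/2,1)$, and $(1+\sigma^2)^2I(\sigma)\ge(c-o(1))d^2$ uniformly on compact subsets of $(1,\infty)$.*

*Proof. Step 1 (crude bounds).* We have $-C_t\preceq D_t\preceq C_t$ and $\operatorname{tr}C_t\le\mathbb E[|v|^2|\mathcal G_t]$. Hence $\mathbb E|\operatorname{tr}(D_tC_t)|\lesssim d^2$. The Doob and Burkholder inequalities give:

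$$\sum_{t_1\le t<t_2}\mathbb E\big|\Delta\bar v_t^\top D_t\Delta\bar v_t\big|\lesssim d\,\big(\mathbb E|\bar v_{t_2}-\bar v_{t_1}|^4\big)^{1/2}\lesssim d^2.\tag{12}$$

This proves the first claim. By interpolation with sixth moments, (12) is $o(d^2)$ whenever $\mathbb E|\bar v_{t_2}-\bar v_{t_1}|^2=o(d)$. From now on, error terms may depend on the compact set containing $\sigma$.

*Step 2 (overlaps).* For $t\le n$, let $z_i$ be the $2^{n-t}$ entries of $X_t$. Put:

$$\tau_t=(n-t)\log2,\qquad W_i=e^{\lambda(z_i,y)-\tau_t},\qquad Z=1+\sum_iW_i.$$

The posterior probability of entry $i$ is $\omega_{t,i}=W_i/Z$, and $1-\omega_t=1/Z$. The law of the list and $y$ has density $Z/2$ with respect to the law $\mathbb P_0$ under which they are independent.

Draw a second posterior sample $(v',\chi')$, independently given $\mathcal G_t$. Let $E$ be the event that both samples are the same list entry. Off $E$, the law of $(v,v')$ is at most twice that of two independent standard Gaussians. Indeed, $Z\ge1$, distinct entries are independent under $\mathbb P_0$, and $\sum_i\mathbb E_0[W_i\delta_{z_i}|y]$ is the Gaussian posterior of $\xi$. On $E$ we have $\langle v,v'\rangle=|v|^2$. Therefore:

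$$\mathbb E\big(\langle v,v'\rangle-d\,\mathbf 1_E\big)^2\le4d.\tag{13}$$

In particular, $\mathbb E|\bar v_t|^2=d\,\mathbb E\sum_i\omega_{t,i}^2+O(\sqrt d)$.

*Step 3 (the critical window).* Weighting entry $i$ by $\omega_{t,i}$ amounts to conditioning on it being $\xi$, with a factor $\mathbb P(\chi=1)=1/2$. Thus:

$$\mathbb E\sum_i\omega_{t,i}^2=\frac12\,\mathbb E\,\frac{W}{1+W+W_{\rm rest}},$$

where $W=e^{\lambda(\xi,y)-\tau_t}$ and the total weight of the other entries satisfies $\mathbb EW_{\rm rest}\le1$. By (10), this tends to $0$ if $\tau_t\ge\mu+d^{0.6}/2$. It tends to its largest possible value $1/2$ if $\tau_t\le\mu-d^{0.6}/2$.

By (12), the increments outside the window $\mathcal W=\{t<n:|\tau_t-\mu|\le d^{0.6}\}$ contribute $o(d^2)$ to (9). The limit $1/2$ at $t=n$ also gives $\mathbb E|\chi-\omega_n|\to0$, so $\mathbb E|\operatorname{tr}(D_nC_n)|=o(d^2)$. Since $n(1-\gamma)\to0$:

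$$(1+\sigma^2)^2I(\sigma)=\sum_{t\in\mathcal W}\mathbb E\big[(\chi'-\omega_t)\langle v'-\bar v_t,\Delta\bar v_t\rangle^2\big]+o(d^2).\tag{14}$$

For $\sigma<1$ the window is eventually empty, which proves the second claim. For $\sigma>1$, the interval $[\mu-d^{0.6},\mu+d^{0.6}]$ eventually lies inside $(0,n\log2)$.

*Step 4 (reduction to posterior weights).* Fix $t\in\mathcal W$ and abbreviate $\omega_i=\omega_{t,i}$ and $\Delta\omega_i=\omega_{t+1,i}-\omega_{t,i}$. Let $i'$ be the entry of the second sample, with $\Delta\omega_{i'}=0$ if $\chi'=0$.

The inner product in (14) is a signed sum of four conditional expectations of $\langle v,v'\rangle$. By (13), it equals $dB_t$ up to an $L^2$ error $O(\sqrt d)$, where:

$$B_t=\Delta\omega_{i'}-\sum_j\omega_j\Delta\omega_j.$$

The weights form a martingale in the unit ball, so $\sum_t\mathbb EB_t^2\le\sum_t\mathbb E\sum_i(\Delta\omega_i)^2\le1$. Substituting $dB_t$ in (14) therefore costs $O(d^{3/2}|\mathcal W|^{1/2}+d|\mathcal W|)=o(d^2)$. Averaging over the second sample leaves $d^2\sum_{t\in\mathcal W}\Theta_t$, with:

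$$\Theta_t=\mathbb E\,\frac1Z\Big[\sum_i\omega_i(\Delta\omega_i)^2-2\Big(\sum_i\omega_i\Delta\omega_i\Big)^2\Big].\tag{15}$$

Let $q_i$ be the posterior probability that the half containing $i$ is kept. Then $Zq_i$ is $1/2$ plus the total weight of that half, and:

$$\mathbb E[\Delta\omega_i\Delta\omega_j|\mathcal G_t]=\omega_i\omega_j\big(\mathbf 1\{i,j\text{ in the same half}\}/q_i-1\big).$$

*Step 5 (off-diagonal terms).* Given $y$, the variable $\lambda(\xi,y)$ is a constant minus a noncentral $\chi_d^2$ divided by $2(1+\sigma^2)$. Its characteristic function at $s$ has modulus at most $(1+s^2/(1+\sigma^2)^2)^{-d/4}$. By Fourier inversion, its density $f_y$ satisfies:

$$\|f_y\|_\infty=O(d^{-1/2}),\qquad\|f_y'\|_\infty=O(d^{-1}).\tag{16}$$

Since $Zq_i\ge1/2$, the terms with $i\ne j$ in (15) total at least $-4\,\mathbb E\sum_{i\ne j}\omega_i^2\omega_j^2$. Using $Z^3\ge(1+W_i)^{3/2}(1+W_j)^{3/2}$ and (16):

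$$\mathbb E\sum_{i\ne j}\omega_i^2\omega_j^2=\frac12\,\mathbb E_0\sum_{i\ne j}\frac{W_i^2W_j^2}{Z^3}\le\frac12\,\mathbb E\Big(\mathbb E\Big[\frac{W}{(1+W)^{3/2}}\,\Big|\,y\Big]\Big)^2=O(1/d).$$

*Step 6 (diagonal terms).* Condition again on one entry being $\xi$. Let $a$ be $1/2$ plus the other weights in its half, and let $b$ be $1/2$ plus the weights in the opposite half. Given $y$, the pair $(a,b)$ is independent of $W$, and each coordinate has mean at most $1$. With $z=W/(a+b+W)$, the diagonal terms of (15) equal $\frac12\mathbb E\,\Psi(\log W)$, where:

$$\Psi(\log W)=\frac{z^2(1-2z)}{a+b+W}\cdot\frac{b}{a+W}.$$

Changing variables from $s=\log W$ to $z$ gives:

$$\int_{\mathbb R}\Psi(s)\,ds=\frac{b}{a+b}\int_0^1\frac{z(1-z)(1-2z)}{a+bz}\,dz>0.$$

Positivity holds because the numerator is odd about $z=1/2$, positive to its left, and weighted by a strictly decreasing function. By continuity, the integral is at least a universal constant when $a,b\in[1/2,4]$. This event has conditional probability at least $1/2$.

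Moreover, $|\Psi(s)|\le2z^2(1-z)\le2e^{-|s-\log(a+b)|}$. By (16):

$$\mathbb E[\Psi(\log W)\,|\,y,a,b]=f_y(\tau_t)\int\Psi+O\Big(\frac{1+\log(a+b)}{d}\Big).$$

Together with Step 5, this gives $\Theta_t\ge c\,\mathbb Ef_y(\tau_t)-O(1/d)$. The points $\tau_t$ have spacing $\log2$, so (10) and (16) imply $\sum_{t\in\mathcal W}\mathbb Ef_y(\tau_t)\to1/\log2$. As $|\mathcal W|=o(d)$, the third claim follows. □

*Proof of Theorem 3.4.* The values $\log\sigma_k^2$ are equally spaced, with spacing between $\eta$ and $2\eta$. By Lemma C.3, the levels in $[2,3]$ contribute at least $c_1d^2$ to $\eta\sum_kI(\sigma_k)$, for a universal $c_1>0$.

By the first claim of that lemma, there is a fixed $\alpha>0$ such that the levels with $|\sigma_k-1|\le\alpha$ or $\sigma_k\ge1/\alpha$ contribute at most $c_1d^2/4$ in absolute value. The remaining levels lie in compact sets covered by the other two claims, and they contribute at least $-o(d^2)$.

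Hence $\eta\sum_kI(\sigma_k)\ge c_1d^2/2$ for large $d$. For $K\ge d^C$ with $C$ large enough, the remainder in Lemma C.2 is $o(d^2\eta)$. The test $\varphi$ therefore has expected error at least $cd^2\eta$. □
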